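# Sparse PCA through Threshold Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papailiopoulos, Dimakis, and Korokythakis showed that $O(n^d)$ supports, computed from the $d$ leading eigenvectors of a positive semidefinite matrix, suffice to solve sparse PCA up to an additive error $\lambda_{d+1}$. We give a short, self-contained proof of their theorem. It compares each coordinate with a fixed threshold, so that the geometry reduces to sliding a vector until $d$ coordinates touch their thresholds. It needs no spherical coordinates, hyperplane arrangements, general position assumption, or random perturbation. The approximation factor and the number of supports are unchanged, and the running time is within the original bound.

## 1 Introduction

Principal component analysis (PCA) looks for the direction in which a data set varies most. Let $A\neq0$ be an $n\times n$ positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, and set $\lambda_{n+1}=0$. The best direction is $v_1$. It usually involves every feature, which makes it hard to interpret.

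### 1.1 Sparse PCA

Let $\mathbb S_k$ be the set of unit vectors with at most $k$ nonzero entries. Sparse PCA asks for
$$x_*\in\arg\max_{x\in\mathbb S_k}x^TAx .$$
We write $\lambda_1^{(k)}=x_*^TAx_*$, so that $\lambda_1^{(1)}=\max_iA_{ii}$. Requiring exactly $k$ nonzero entries gives the same supremum, but it may not be attained. Whenever it is attained, our guarantee also holds in that formulation (Appendix D).

### 1.2 Overview of main results

We reprove Theorem 1 of Papailiopoulos, Dimakis, and Korokythakis (2013), cited below as PDK. For every $d$, it gives a $k$-sparse unit vector $x_d$ with
$$x_d^TAx_d\ge(1-\epsilon_d)\,x_*^TAx_*,\qquad \epsilon_d=\frac{\lambda_{d+1}}{\lambda_1^{(k)}}\le\min\left\{\frac nk\,\frac{\lambda_{d+1}}{\lambda_1},\ \frac{\lambda_{d+1}}{\lambda_1^{(1)}}\right\}.\tag{1}$$

The hard part is to list $O(n^d)$ supports that capture the $k$ largest entries of every vector in a $d$-dimensional subspace. We simplify this part in two ways.

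#### 1.2.1 Thresholds in place of intersections

PDK parametrize the subspace by $d-1$ angles and view the coordinates as hypersurfaces, their *spannogram*. They then descend through intersections of more and more of these surfaces. We instead rescale the vector so that its large entries lie above fixed thresholds and its other entries lie below. One extremal choice then replaces the descent.

#### 1.2.2 Exact treatment of ties

The spannogram needs general position. PDK enforce it by adding a random matrix to the scaled eigenvectors. This takes a probabilistic rank argument and an error analysis, and it costs a small additive loss. We leave the matrix alone and give coordinate $i$ the threshold $1+\delta^i$. A tie is then ruled out by one coefficient of a polynomial, and nothing is lost.

### 1.3 Related Work

The constant-rank solver behind PDK is due to Asteris et al. (2011, 2014), who built on Karystinos and Liavas (2010). Their 2014 paper obtains $O(n^d)$ supports in time $O(n^{d+1})$ by studying the cells cut out by the hypersurfaces. Our candidates have the same form as theirs: the indices above a $d$-fold tie, together with some of the tied ones.

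Later proofs go through hyperplane arrangements. Del Pia (2023) treats several components using the construction of Edelsbrunner et al. (1986), and obtains $O(n^{d^2+d})$ supports for one component. Soltanalian and Mousavi (2026) give a short derivation for nondegenerate rows, including the additive error $\lambda_{d+1}$, but with $O(n^{2d-2})$ supports.

The closest earlier simplification is that of Han et al. (2026). They develop an arrangement-based framework for convex maximization over comonotone sets, and sharpen it by lifting and by sign conditions. This recovers $O(n^d)$ supports, with a stated complexity of $O(n^dk^2)$. Their result is more general than ours and faster for small $k$. Our gain is that no arrangement has to be counted or constructed: the candidates come from a formula, whose correctness we prove from scratch.

Searching a net of the subspace is also simple (Asteris et al., 2015; Chan et al., 2015). It adds a discretization error, however, whereas (1) demands an exact optimum when $A$ has rank $d$.

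Our tools are classical. The sliding argument is the textbook proof that a linear program has a basic feasible solution. Perturbing right-hand sides by powers of $\delta$ is due to Charnes (1952); see also Edelsbrunner and Mücke (1990). Inequality (2) below is the monotonicity of a truncated power step (Journée et al., 2010; Yuan and Zhang, 2013), and Soltanalian and Mousavi use the same linearization. The spectral estimates after (2) are those of PDK. Our contribution is to combine these tools into a short and complete proof.

## 2 Sparse PCA through Threshold Vertices

### 2.1 Proposed Algorithm

For an index set $I$, let $y_I$ be the vector $y$ with its entries outside $I$ set to zero, and let $V_I$ consist of the rows of a matrix $V$ indexed by $I$. Norms are Euclidean. As in PDK, running times are for fixed $d$ in exact arithmetic, an $m\times m$ eigenproblem costs $O(m^3)$, and $\mathrm{SVD}(A,d)$ is the cost of finding $d$ leading eigenpairs.

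**Step 1:** *Find the leading subspace.* Compute $V=[v_1\ \cdots\ v_d]$ and call its column space $L$. Write $A_d=\sum_{i\le d}\lambda_iv_iv_i^T=WW^T$, where $W=[\sqrt{\lambda_1}v_1\ \cdots\ \sqrt{\lambda_d}v_d]$.

**Step 2:** *List the candidates.* Build the family $\mathcal S_d$ of the following lemma, which is proved in Section 3.

**Lemma 1.** *Let $V$ be any $n\times d$ matrix of rank $d$, with column space $L$. In time $O(n^{d+1})$ one can list a family $\mathcal S_d$ of at most $2^{2d}\binom nd$ nonempty index sets, each of size at most $k$, such that every nonzero $y\in L$ has an $I\in\mathcal S_d$ with*
$$\|y_I\|=\max_{|J|\le k}\|y_J\|.$$

**Step 3:** *Score the candidates.* For each $I\in\mathcal S_d$, maximize $x^TAx$ over unit vectors supported in $I$. This is an eigenproblem of size at most $k$.

**Output:** The best vector found, $x_d$.

### 2.2 Approximation Guarantees

**Theorem 1.** *For every positive semidefinite $A\ne0$ and all $1\le k,d\le n$, the output $x_d\in\mathbb S_k$ satisfies (1). The running time is $O(n^{d+1}+n^dk^3+\mathrm{SVD}(A,d))$. If the candidates are scored on $A_d$ instead of $A$, then (1) still holds and the time is $O(n^{d+1}+\mathrm{SVD}(A,d))$.*

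*Proof.* We first find a unit vector $x$, supported in a candidate, with $x^TA_dx\ge x_*^TA_dx_*$. Put $y=A_dx_*\in L$. If $y=0$, any such unit vector will do. Otherwise take $I$ from Lemma 1 and let $x=y_I/\|y_I\|$. With $J$ the support of $x_*$,
$$x^Ty=\|y_I\|\ge\|y_J\|\ge x_*^Ty,$$
and therefore
$$x^TA_dx-x_*^TA_dx_*=2(x-x_*)^Ty+(x-x_*)^TA_d(x-x_*)\ge0.\tag{2}$$
Since $A_d\preceq A\preceq A_d+\lambda_{d+1}\mathrm{Id}$, either scoring rule gives
$$x_d^TAx_d\ \ge\ x^TA_dx\ \ge\ x_*^TA_dx_*\ \ge\ \lambda_1^{(k)}-\lambda_{d+1}=(1-\epsilon_d)\lambda_1^{(k)}.\tag{3}$$

To bound $\epsilon_d$, note that $\lambda_1^{(k)}\ge\lambda_1^{(1)}$ because $\mathbb S_1\subseteq\mathbb S_k$. Also, keeping the $k$ entries of $v_1$ of largest magnitude and normalizing gives $u\in\mathbb S_k$ with $(v_1^Tu)^2\ge k/n$. Hence $\lambda_1^{(k)}\ge u^TAu\ge\lambda_1k/n$.

Scoring a candidate on $A$ costs $O(k^3)$. On $A_d$ it costs $O(k)$, since a leading eigenpair of $W_IW_I^T$ is obtained from one of the $d\times d$ matrix $W_I^TW_I$. ∎

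The two consequences drawn by PDK follow by substitution in (1).

**Corollary 1.** *If $k\ge\gamma n$ and $\gamma>\lambda_{d+1}/\lambda_1$, the approximation ratio is at least $1-\lambda_{d+1}/(\gamma\lambda_1)>0$.*

**Corollary 2.** *If $k\ge\gamma n$, $\lambda_i=Ci^{-\alpha}$ for $i\le d+1$, and $d+1\ge(\epsilon\gamma)^{-1/\alpha}$, where $C,\alpha,\gamma,\epsilon>0$, the approximation ratio is at least $1-\epsilon$.*

## 3 The Threshold Algorithm

We now prove Lemma 1. The rank-1 case serves only as motivation.

### 3.1 Rank-1 case

Suppose that the entries of $v_1$ are nonzero and have distinct magnitudes. Scale $v_1$ until its $k$-th largest magnitude equals 1. The desired support consists of the one index that touches this threshold and the indices above it. Guessing the touching index therefore determines the support. In dimension $d$ we guess $d$ touching indices and their signs.

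### 3.2 Rank-$d$ case

#### 3.2.1 Building $\mathcal S_d$

Give coordinate $i$ the threshold $h_i=1+\delta^i$, where $\delta>0$ is small.

> **Algorithm 1.** For each set $B$ of $d$ indices with $V_B$ invertible, and each $s\in\{\pm1\}^B$:
>
> 1. Let $z=VV_B^{-1}(s_ih_i)_{i\in B}$. This *vertex* is the unique $z\in L$ with $z_i=s_ih_i$ on $B$.
> 2. Let $H=\{j:|z_j|>h_j\}$.
> 3. Add to $\mathcal S_d$ every set $H\cup M$, with $M\subseteq B$, whose size is between 1 and $k$.

Each $z_j$ is a linear combination of $1$ and the powers $\delta^i$ with $i\in B$. So for $j\notin B$, the coefficient of $\delta^j$ in each of the two polynomials $h_j\pm z_j$ is 1, and neither is the zero polynomial. For small $\delta>0$, a nonzero polynomial has the sign of its lowest-order nonzero coefficient. Thus for all sufficiently small $\delta$, every vertex satisfies
$$|z_j|\ne h_j\qquad\text{for all }j\notin B,\tag{4}$$
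and its set $H$ does not depend on $\delta$.

The algorithm never needs a numerical value of $\delta$. It puts $j\notin B$ in $H$ exactly when one of the two lowest-order coefficients is negative. Each polynomial has at most $d+2$ terms, so a pair $(B,s)$ takes time $O(n)$. There are at most $2^d\binom nd$ pairs, and each contributes at most $2^d$ sets. This gives the size and time bounds of Lemma 1.

#### 3.2.2 Every vector is captured

Fix a nonzero $y\in L$. Take $\delta$ small as above, and also so small that the ratios $r_i=|y_i|/h_i$ satisfy $r_i>r_j$ whenever $|y_i|>|y_j|$. Let $I$ index $k$ largest ratios, or all the nonzero ones if there are fewer than $k$. Then $\|y_I\|=\max_{|J|\le k}\|y_J\|$. We show that $I\in\mathcal S_d$.

The vector $z=y/\min_{i\in I}r_i$ lies in $L$ and satisfies
$$|z_i|\ge h_i\quad(i\in I),\qquad\quad |z_j|\le h_j\quad(j\notin I).\tag{5}$$
Among all $z\in L$ that satisfy (5), choose one for which $T=\{i:|z_i|=h_i\}$ is largest.

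Then $V_T$ has rank $d$. Otherwise some nonzero $g\in L$ vanishes on $T$. Along the line $z+\tau g$, the coordinates in $T$ stay fixed, while some other coordinate takes every real value. Take the $\tau$ of least absolute value at which a coordinate outside $T$ reaches its threshold in magnitude. No coordinate has yet crossed its threshold, so $z+\tau g$ satisfies (5) with a larger $T$, a contradiction.

Hence $T$ contains a set $B$ of $d$ indices with $V_B$ invertible, and $z$ is the vertex for $B$ and the signs $s_i=\operatorname{sign}z_i$. By (4), $T=B$. Now (5) gives $H\subseteq I\subseteq H\cup B$, so Algorithm 1 lists $I$. This proves Lemma 1. ∎

## 4 Conclusions

The guarantee of PDK follows from two elementary facts. A truncated power step on $A_d$ does not decrease its quadratic form, and the support of that step can be read off at a threshold vertex. The proof of Theorem 1 is now complete. The Appendix transfers it to the original spannogram, to each of its two optional speed-ups, and to the formulation with exactly $k$ nonzero entries.

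## Appendix

### A The original spannogram

Enlarging a candidate, up to size $k$, cannot lower its score. So (1) holds for any family of such sets in which each member of $\mathcal S_d$ has a superset.

The family of PDK has this property under their general position assumption. That assumption says, for $d<n$, that no $c\ne0$ gives $d+1$ entries of $Wc$ of equal magnitude. It forces $W$ to have rank $d$, and hence column space $L$.

Setting $\delta=0$ in the vertex for $(B,s)$ gives the vector $u\in L$ that equals $s$ on $B$. Up to scale, this is the vector that PDK sort at the corresponding intersection point. General position gives $|u_j|\neq1$ outside $B$, so by continuity $H=\{j:|u_j|>1\}$. Sorting $|u|$ thus puts $H$ first and $B$ next. The spannogram lists the top $k$ indices under every resolution of the tie in $B$, so each $H\cup M$ of size at most $k$ lies in one of its sets. Hence (1) holds for the spannogram itself.

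We also recover the finer count of PDK, on all inputs. The signs $s$ and $-s$ give the same $H$, and it suffices to keep the sets with $|M|=\min\{d,k-|H|\}$. This leaves at most $2^{d-1}\binom d{\lceil d/2\rceil}\binom nd$ candidates.

### B Nonnegative matrix speed-up

If $A$ has nonnegative entries, one sign vector suffices. Replacing $x_*$ by $|x_*|$, we may assume $x_*\ge0$. If $y=A_dx_*\neq0$, then $x_*^Ty>0$, so the positive part $y^+$ is nonzero.

Repeat Section 3.2 with $y_i,z_i$ in place of $|y_i|,|z_i|$, admitting only positive ratios to $I$. The vertex reached has $s=(1,\dots,1)$, and $x=y_I/\|y_I\|$ satisfies
$$x^Ty=\|y_I\|=\max_{|J|\le k}\|y^+_J\|\ge x_*^Ty.$$
Inequalities (2) and (3) follow as before.

### C Feature Elimination

Here all sign vectors are used, and we assume general position as in Appendix A. Let $R$ index at least $k+d$ rows of $W$. An *intersection point* is a unit vector $c$ at which $|(Wc)_i|$ takes a common value, its *height*, on $d$ independent rows of $R$. Let $\theta>0$ be the least height of an intersection point with at most $k-1$ rows of $R$ strictly above it. The elimination test discards the rows outside $R$ if they all have norm less than $\theta$.

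To see that this is safe, take any $K\subset R$ of size $k-1$. The polyhedron
$$Q=\{c:|(Wc)_i|\le1\text{ for }i\in R\setminus K\}$$
is bounded, by general position. Each vertex $q$ of $Q$ normalizes to an intersection point of height $1/\|q\|$ with at most $k-1$ rows of $R$ above it. Hence $Q$ lies in the ball of radius $1/\theta$, and so $\max_{i\in R\setminus K}|(Wc)_i|\ge\theta$ for every unit $c$.

Since $K$ was arbitrary, at least $k$ entries of $Wc$ in $R$ have magnitude at least $\theta$. The discarded entries have magnitude less than $\theta$, by Cauchy–Schwarz. Lemma 1 applied to $W_R$ therefore still supplies the set $I$ used in Theorem 1.

### D Exactly $k$ nonzero entries

Suppose, as PDK do, that the maximum over unit vectors with exactly $k$ nonzero entries is attained at $x_*$. These vectors are dense in $\mathbb S_k$, so $x_*$ is also optimal over $\mathbb S_k$. We show that the output can be given exactly $k$ nonzero entries without weakening (1).

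If $\lambda_{d+1}=0$, then $y=Ax_*$ agrees with $\lambda_1^{(k)}x_*$ on the support of $x_*$, so it has at least $k$ nonzero entries. The vector $x$ in the proof of Theorem 1 is then optimal and has exactly $k$ nonzero entries. It suffices to break ties, among candidates and within their leading eigenspaces, in favor of the largest support.

If $\lambda_{d+1}>0$, put $\eta=\lambda_{d+1}/\lambda_1$. Comparing eigenvalues gives $A\preceq(1-\eta)A_d+\lambda_{d+1}\mathrm{Id}$. Together with (3), this yields
$$\lambda_1^{(k)}-\lambda_{d+1}\le(1-\eta)\,x_d^TAx_d .$$
Lemma 1 with $y=v_1$ shows that $x_d^TAx_d\ge\lambda_1k/n$, so (1) holds with slack at least $\eta\lambda_1k/n$. The objective is $2\lambda_1$-Lipschitz on the unit sphere. Hence every unit vector within distance $\eta k/(2n)$ of $x_d$ satisfies (1), and we output one with exactly $k$ nonzero entries.
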